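# The minimax rate for tracking a minor component under Brownian rotation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaussian samples are drawn from an $n\times n$ covariance matrix whose eigenvalues are fixed in $[0,1]$ and whose eigenvectors follow a Brownian motion on the orthogonal group, turning through a squared angle of about $\delta\le 1$ every $n$ samples. Let $\lambda_1<\lambda_2$ be the two smallest eigenvalues. For $n$ above an absolute constant, this paper shows that the least mean square error with which the minor component can be tracked, in the worst case over the other eigenvalues, is
$$\min\Big\{1,\ \frac{\sqrt{\delta(\lambda_1+\delta)(\lambda_2+\delta)}}{\lambda_2-\lambda_1}\Big\}$$
up to absolute constants. The lower bound holds for every algorithm. It is attained by an inverse-free momentum rule, tuned with $\lambda_1$, $\lambda_2$ and $\delta$, which takes $O(n)$ operations per sample and tracks the principal component when one sign is changed. It follows that a minor component can be intrinsically harder to track than the principal component of the inverse matrix.

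*Keywords:* Minor components; Principal components; Subspace tracking; Minimax rate; Posterior Cramér–Rao bound; Momentum

## 1. Introduction

Many adaptive algorithms follow an extreme eigenvector of a drifting covariance matrix [7,15]. The eigenvector of the largest eigenvalue is the principal component, and that of the smallest is the minor component. Such algorithms are often obtained by substituting samples into a differential equation, for example the dual purpose flow
$$\dot X=-CXN+\mu X(N-X^{\mathrm T}X)\tag{1}$$
of Manton, Helmke and Mareels [13]. Those authors give tracking as the main reason to study such flows, and they exclude matrix inverses on grounds of cost. They also observe that minor component flows have been harder to find than principal ones. This leaves two questions. Is a minor component inherently harder to track? And how much accuracy is lost by avoiding inverses?

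This paper answers both questions for a single component in the random walk model of drift. The eigenvalues $\lambda_1,\dots,\lambda_n\in[0,1]$ are fixed, the eigenvectors undergo a Brownian rotation of intensity $\delta$ per $n$ samples, and the samples are Gaussian. The answers are expressed through
$$\Phi_\tau(\lambda,\lambda')=\frac{\sqrt{\delta(\lambda+\tau)(\lambda'+\tau)}}{|\lambda-\lambda'|}.\tag{2}$$
Linearisation predicts a mean square error of $n^{-1}\sum_{j\ge2}\Phi_0(\lambda_1,\lambda_j)$ for the eigenvector of $\lambda_1$. This prediction does not change when the covariance matrix is inverted.

There are two main results, both for $n$ above an absolute constant. Theorem 4 shows that if a third of the eigenvalues are at least $1/4$, then every algorithm has error at least of order $\min\{1,n^{-1}\sum_{j\ge2}\Phi_\delta(\lambda_1,\lambda_j)\}$. The drift thus acts as a noise floor which raises each eigenvalue by $\delta$. Theorem 5 shows that a rule storing two vectors, and tuned with $\lambda_1$, $\lambda_2$ and $\delta$, tracks the minor component with error at most of order $\Phi_\delta(\lambda_1,\lambda_2)$ from any non-zero initial state. The bounds match in the worst case over the remaining eigenvalues. In this minimax sense, matrix inverses and unlimited computation gain only a constant factor.

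Suppose, for instance, that the condition number is $\kappa$ and that the extreme eigenvalue is separated from its neighbour by a factor of two. A principal component can then be tracked accurately whenever $\delta\ll1$. In the worst case, a minor component can be tracked accurately only if $\delta\ll\kappa^{-2/3}$, and the new rule does so throughout that range. Non-expansive first-order anti-Hebbian rules require $\delta\ll\kappa^{-1}$.

The closest earlier work is as follows. The quantity $\lambda_1\lambda_j/(\lambda_1-\lambda_j)^2$ behind $\Phi_0$ comes from Anderson's theory of sample eigenvectors [2]. The compromise between noise and lag for a slowly moving parameter is classical [3,12,19]. Bayesian subspace tracking is studied in [16]. Bienstock et al. [4] give upper and lower bounds for tracking the principal subspace of a spiked covariance matrix under adversarial perturbations. To the author's knowledge, no minimax rate was known for tracking a minor component.

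The lower bound is of van Trees type [6,17,18] and uses integration by parts on path space in the manner of Bismut [5]. Its new step is to transfer two derivatives of each sample to the unobserved rotation. The algorithm uses Nesterov's look-ahead [14], which acts as Hessian-driven damping [1]. Stochastic momentum methods have been analysed for stationary data in least squares [10] and in the power method [8].

Section 2 introduces the model and proves the lower bound. Section 3 defines and analyses the tracker. Section 4 deduces the minimax rate and gives examples, and Section 5 compares minor with principal components. Closing remarks are in Section 6, and first-order rules are treated in Appendix A.

## 2. A lower bound for every tracker

### 2.1. Motivation

The reasoning in this subsection is informal. The rotation angle between the first and $j$th eigenvectors is a random walk with variance $\delta/n^2$ per step. If all other angles were known, each sample would carry Fisher information $(\lambda_1-\lambda_j)^2/(\lambda_1\lambda_j)$ about it. A scalar Kalman filter would then have error $\Phi_0(\lambda_1,\lambda_j)/n$.

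The other angles are not known. About $n^2$ of them couple the strong eigenvectors to the weak ones, and resolving these takes about $n$ samples. Meanwhile, power of order $\delta$ leaks into every weak direction. A change in a weak coordinate of one sample can therefore be imitated by a change in the rotation. Lemma 3 makes this exact.

### 2.2. The model and assumptions

Put $\sigma=\sqrt\delta/n$. Let $W_t$ be a skew-symmetric matrix whose entries above the diagonal are independent Brownian motions of variance $\sigma^2t$. Let $U_t$ solve the Stratonovich equation $dU=U\circ dW$ from a fixed orthogonal matrix $U_0$. The samples are
$$y_t=U_tz_t,\qquad z_t\sim N(0,\Lambda),\qquad \Lambda=\operatorname{diag}\{\lambda_1,\dots,\lambda_n\},\qquad t=1,2,\dots,\tag{3}$$
where the $z_t$ are independent of each other and of $W$. The vector to be tracked is $v_t=U_te_1$, an eigenvector of $C_t=U_t\Lambda U_t^{\mathrm T}$.

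**Definition 1** (*Tracker*). A tracker is a sequence of unit vectors $\hat v_t$, each a measurable function of $y_1,\dots,y_t$ and an independent random seed. Its errors are
$$\varepsilon_t=\mathbb E\big[1-\langle\hat v_t,v_t\rangle^2\big],\qquad \bar\varepsilon=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\varepsilon_t .$$

Two standing assumptions are in force.

- A1. The dimension $n$ exceeds a sufficiently large absolute constant, and $0<\delta\le1$.
- A2. All eigenvalues lie in $[0,1]$, and $\lambda_j\ne\lambda_1$ for $j\ge2$.

The lower bound also uses the following.

- A3. At least $n/3$ of the eigenvalues are at least $1/4$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. Euclidean and operator norms are written $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

**Lemma 2** (*Brownian rotations*). *Let $R=U_t^{\mathrm T}U_{t+m}$, which is independent of the past at time $t$.*

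(a) *For a unit vector $x$,*
$$\mathbb E[R^{\mathrm T}xx^{\mathrm T}R]=e^{-mn\sigma^2}xx^{\mathrm T}+(1-e^{-mn\sigma^2})I/n.$$

(b) *If $m=1$ and $\alpha=e^{(n-1)\sigma^2/2}$, then $x^{\mathrm T}(\alpha R-I)x'$ has mean zero and $L^8$ norm $\lesssim\sigma\|x\|\|x'\|$.*

(c) *Let $K$ be skew-symmetric, and let $\chi$ be continuous, piecewise linear and eventually constant, with $\chi(0)=0$. Let $H$ be a smooth function of finitely many $U_r$, possibly multiplied by a Wiener integral. Its derivative $\dot H$ at $\epsilon=0$ under $U_r\mapsto U_re^{\epsilon\chi(r)K}$ satisfies*
$$\mathbb E\dot H=\mathbb E\Big[H\,\frac1{2\sigma^2}\int\dot\chi\,\operatorname{tr}\{K^{\mathrm T}dW\}\Big].\tag{4}$$

**Proof.** In Itô form, $dU=U\,dW-\frac12(n-1)\sigma^2U\,dt$, and (a) follows from Itô's formula. The variable in (b) is the terminal value of a martingale with quadratic variation at most $\alpha^2\sigma^2\|x\|^2\|x'\|^2$. The variation in (c) replaces $dW$ by
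$$e^{-\epsilon\chi K}\,dW\,e^{\epsilon\chi K}+\epsilon\dot\chi K\,dr.\tag{5}$$
Conjugation preserves the law of $W$, so (4) is the derivative of the Cameron–Martin formula. □

### 2.3. Hiding a sample in the drift

Fix an integer $1\le m\le n/24$ and put $\tau=mn\sigma^2=\delta m/n$. Write $\partial_{ri}$ for differentiation with respect to the $i$th coordinate $z_{ri}$ of $z_r$, with the path $U$ held fixed.

**Lemma 3** (*Noise floor*). *Assume A1–A3. Let $T$ be a positive multiple of $m$, let $t\ge T+m$, and let $|\phi_r|\le1$. Let $F$ be a smooth bounded function of $(y_1,\dots,y_t,U_{t+m})$ with bounded derivatives. Then, for $j\ge2$,*
$$\Big|\sum_{r=t-T+1}^t\phi_r\,\mathbb E[\partial_{r1}\partial_{rj}F]\Big|\lesssim\|F\|_2\sqrt{\frac{T}{(\lambda_1+\tau)(\lambda_j+\tau)}}.\tag{6}$$

**Proof.** Choose a set $\mathcal B$ of $d\ge n/4$ indices, not containing $1$ or $j$, whose eigenvalues are at least $1/4$. Split $(t-T,t]$ into blocks of length $m$, and consider one block $J=(r_0,r_0+m]$. Let $J^+=(r_0-m,r_0+2m]$. Let $\chi$ be the trapezoid which equals one on $J$ and falls linearly to zero at the ends of $J^+$. In particular, $\chi(t+m)=0$.

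Let $B$ be the $d\times3m$ matrix with entries $z_{lr}$, where $l\in\mathcal B$ and $r\in J^+$. Put
$$Q=B(B^{\mathrm T}B)^{-1},\qquad \Omega=1+\|B\|/\sqrt n+\sqrt n\,\|Q\|.$$
The pseudo-inverse of a standard Gaussian $d\times3m$ matrix has norm greater than $\mathrm e\sqrt d\,x/(d-3m+1)$ with probability at most $x^{-(d-3m+1)}$, for $x\ge1$ [9, Proposition 10.4]. Here $d-3m\ge n/8$. Together with the Gaussian tail bound for $\|B\|$, this shows that all moments of $\Omega$ used below are bounded by absolute constants.

Regard the column $q_r$ of $Q$ as a vector in $\mathbb R^n$ supported on $\mathcal B$. For $r'\in J^+$, the product $\langle q_r,z_{r'}\rangle$ is one if $r'=r$ and zero otherwise.

*Step 1: one derivative.* For $i\in\{1,j\}$ and $r\in J$, a first-order operator $\mathscr D^i_r$ and a random variable $\eta^i_r$ are constructed such that
$$\mathscr D^i_rF=\partial_{ri}F,\qquad \mathbb E[\mathscr D^i_rH]=\mathbb E[\eta^i_rH].\tag{7}$$
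The second identity will hold for all the functionals $H$ of $(U,z)$ that occur below.

If $\lambda_i\ge\tau$, take $\mathscr D^i_r=\partial_{ri}$ and $\eta^i_r=z_{ri}/\lambda_i$.

If $\lambda_i<\tau$, put $\tilde z^i=(\chi(r')z_{r'i})_{r'\in J^+}$ and $K=e_iq_r^{\mathrm T}-q_re_i^{\mathrm T}$. Let $\mathscr D^i_r$ be the derivative along the joint variation
$$U_{r'}\mapsto U_{r'}e^{\epsilon\chi(r')K},\qquad B\mapsto B+\epsilon\,q_r(\tilde z^i)^{\mathrm T}.$$
The derivative of the sample $y_{r'}$ is
$$\chi(r')\,U_{r'}\big(Kz_{r'}+q_rz_{r'i}\big)=\chi(r')\langle q_r,z_{r'}\rangle\,U_{r'}e_i .$$
This equals $U_re_i$ for $r'=r$ and vanishes otherwise. Since $U_{t+m}$ does not move, the first identity in (7) holds.

For the second identity, note that a variation $\dot B$ produces
$$\dot Q=(I-QB^{\mathrm T})\dot BQ^{\mathrm T}Q-Q\dot B^{\mathrm T}Q.\tag{8}$$
The vector field $B\mapsto q_r(\tilde z^i)^{\mathrm T}$ therefore has divergence $(d-3m-1)(Q^{\mathrm T}Q\tilde z^i)_r$. Apply (4) conditionally on $z$, and Gaussian integration by parts in $B$. The moment bounds on $\Omega$ justify the latter, by a cut-off near the rank-deficient matrices. The result is (7), with
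$$\eta^i=Q^{\mathrm T}G^i+\Gamma\tilde z^i,\qquad \Gamma=Q^{\mathrm T}\Lambda_{\mathcal B}^{-1}B-(d-3m-1)Q^{\mathrm T}Q.\tag{9}$$
Here $G^i_l=\sigma^{-2}\int\dot\chi\,dW_{il}$ for $l\in\mathcal B$. These variables are independent Gaussians of variance $2n/\tau$, and $\|\Gamma\|\lesssim\Omega^2$.

In either case, conditionally on $B$, the vectors $\eta^1$ and $\eta^j$ are independent centred Gaussians with
$$\|\operatorname{Cov}(\eta^i\mid B)\|\lesssim\Omega^4/(\lambda_i+\tau).\tag{10}$$

*Step 2: two derivatives.* The coefficients of $\mathscr D^j_r$ do not depend on $z_{r1}$. Hence
$$\partial_{r1}\partial_{rj}F=\partial_{r1}\mathscr D^j_rF=\mathscr D^j_r\partial_{r1}F=\mathscr D^j_r\mathscr D^1_rF.$$
Two applications of (7) give
$$\sum_{r\in J}\phi_r\mathbb E[\partial_{r1}\partial_{rj}F]=\mathbb E[FS_J],\qquad S_J=\sum_{r\in J}\phi_r\big(\eta^1_r\eta^j_r-\mathscr D^1_r\eta^j_r\big).\tag{11}$$
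By (10) and conditional independence,
$$\mathbb E\Big(\sum_{r\in J}\phi_r\eta^1_r\eta^j_r\Big)^2\lesssim\frac{m}{(\lambda_1+\tau)(\lambda_j+\tau)}.\tag{12}$$

The correction $\mathscr D^1_r\eta^j_r$ is zero unless both $\lambda_1$ and $\lambda_j$ are less than $\tau$. In that case put $\dot B=q_r(\tilde z^1)^{\mathrm T}$. Equations (5) and (9) give
$$\mathscr D^1_r\eta^j_r=(\dot Q^{\mathrm T}G^j)_r+(\dot\Gamma\tilde z^j)_r+\frac{\|q_r\|^2}{\sigma^2}\int\chi\dot\chi\,dW_{j1}.$$
Using (8),
$$\|\dot B\|\le\frac{\Omega\|\tilde z^1\|}{\sqrt n},\qquad \|\dot Q\|\le\frac{2\Omega^2\|\dot B\|}{n},\qquad\|\dot\Gamma\|\lesssim\frac{\Omega^3\|\dot B\|}{\sqrt n}.$$
The variables $G^j$, $\tilde z^j$ and $W_{j1}$ are independent of $(B,\tilde z^1)$, and $\mathbb E\|\tilde z^1\|^2\le n$. Each of the three terms therefore has $L^2$ norm $\lesssim(n\tau)^{-1/2}$. Their weighted sum over $J$ has second moment $\lesssim m^2/(n\tau)\le m/\tau^2$. Thus $\mathbb ES_J^2$ also obeys the bound in (12).

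*Step 3: summing the blocks.* Taking $F=1$ in (11) shows that $\mathbb ES_J=0$. The variable $S_J$ depends only on the $z_r$ and the increments of $W$ within $J^+$. Blocks three or more places apart are therefore independent, and
$$\mathbb E\Big(\sum_JS_J\Big)^2\le5\sum_J\mathbb ES_J^2.$$
The Cauchy–Schwarz inequality gives (6). □

### 2.4. The lower bound

The next theorem allows the tracker to know $\Lambda$, $\delta$ and $U_0$. It does not require $\lambda_1$ to be an extreme eigenvalue.

**Theorem 4** (*Lower bound*). *Assume A1–A3. For every tracker and all sufficiently large $t$,*
$$\varepsilon_t\gtrsim\min\Big\{1,\ \frac1n\sum_{j=2}^n\Phi_\delta(\lambda_1,\lambda_j)\Big\}.\tag{13}$$

**Proof.** By conditioning on the seed, the tracker may be assumed deterministic. Keep $m$ and $\tau$ as in Section 2.3, and put $\pi_j=\mathbb E\langle\hat v_t,U_{t+m}e_j\rangle^2$. The $\pi_j$ sum to one.

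Fix $j\ge2$ and write $\Phi=\Phi_\tau(\lambda_1,\lambda_j)$. By A2, $\Phi\ge\sqrt{\delta\tau}$, so $n\Phi/\delta\ge m$. Choose a multiple $T$ of $m$ with $T\asymp n\Phi/\delta$, and suppose $t\ge T+m$. Let $\phi$ be zero before time $t-T$, rise linearly to one at time $t$, and remain constant afterwards.

Let $P$ be a smooth, compactly supported, matrix-valued function of $y_1,\dots,y_t$. Put $M=U_{t+m}^{\mathrm T}PU_{t+m}$ and $F=M_{1j}$. Apply (4), conditionally on $z$, with $\chi=\phi$ and $K=e_je_1^{\mathrm T}-e_1e_j^{\mathrm T}$. The derivative of $F$ is
$$M_{jj}-M_{11}+\sum_{r\le t}\phi(r)\,(z_{r1}\partial_{rj}-z_{rj}\partial_{r1})F.$$
Gaussian integration by parts, which remains valid for zero variances, turns (4) into
$$\mathbb E[M_{11}-M_{jj}]=(\lambda_1-\lambda_j)\sum_{r\le t}\phi(r)\,\mathbb E[\partial_{r1}\partial_{rj}F]-\mathbb E\Big[\frac F{\sigma^2}\int\dot\phi\,dW_{j1}\Big].$$
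Lemma 3 and the choice of $T$ now give
$$\mathbb E[M_{11}-M_{jj}]\lesssim\|F\|_2\Big(\frac{\sqrt{T\delta}}\Phi+\frac1{\sigma\sqrt T}\Big)\lesssim\|F\|_2\sqrt{\frac n\Phi}.$$
Both sides are continuous in $P$ for the $L^2$ norm, so the inequality extends to $P=\hat v_t\hat v_t^{\mathrm T}$. For this choice $\|F\|_2^2\le\pi_j$, and hence
$$\pi_1-\pi_j\lesssim\sqrt{n\pi_j/\Phi}.$$
If $\pi_1\ge3/4$, the left-hand side is at least $1/2$, and so $\pi_j\gtrsim\Phi/n$. Summing over $j$ shows that, whatever the value of $\pi_1$,
$$1-\pi_1\ge c_0L,\qquad L=\min\Big\{1,\frac1n\sum_{j\ge2}\Phi_\tau(\lambda_1,\lambda_j)\Big\},$$
where $c_0>0$ is absolute and, in particular, independent of $m$.

By Lemma 2(a), $1-\pi_1\le\varepsilon_t+\tau$. Also $L\ge\frac12\sqrt{\delta\tau}$, that is, $\tau\le2L\sqrt{m/n}$. Choose $m=\lfloor n\min\{1/24,c_0^2/16\}\rfloor$. Then $\varepsilon_t\ge c_0L/2$. For this $m$ one has $\tau\asymp\delta$, so $\Phi_\tau\asymp\Phi_\delta$, and (13) follows. □

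## 3. The dual purpose tracker

This section does not use A3. It uses the following instead.

- A4. Either $\lambda_1$ is the smallest eigenvalue and $\varsigma=1$, or it is the largest and $\varsigma=-1$.

Let $g=\min_{j\ge2}|\lambda_j-\lambda_1|$, and let $\theta\ge4$ be an absolute constant fixed in the proof. Put
$$h=\frac1n,\qquad k=\frac{\delta}{\theta^3(\lambda_1+\delta)},\qquad a=\sqrt{\delta+kg}.\tag{14}$$
The state is a pair $(x,u)\in\mathbb R^n\times\mathbb R^n$, measured by $|(x,u)|_a^2=\|x\|^2+\|u\|^2/a^2$. On receiving $y_t$, the tracker computes
$$\begin{aligned}
x^+&=x_t+hu_t,\\
u^+&=(1-ha)u_t-\varsigma hk\,(y_ty_t^{\mathrm T}-\lambda_1I)(x_t+\theta u_t),\\
(x_{t+1},u_{t+1})&=\frac{(x^+,u^+)}{|(x^+,u^+)|_a}+(\sigma\zeta_t,0).
\end{aligned}\tag{15}$$
The $\zeta_t$ are independent standard Gaussian vectors. This small dither is used to prove recovery after a loss of lock. The estimate is $\hat v_t=x_t/\|x_t\|$, and each step takes $O(n)$ operations.

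**Theorem 5** (*Upper bound*). *Assume A1, A2 and A4. From any non-zero initial state, the tracker (15) satisfies*
$$\bar\varepsilon\lesssim\min\{1,\ \Phi_\delta(\lambda_1,\lambda_1+g)\}.\tag{16}$$

The right-hand side of (16) is at least $\delta$, so it may be assumed from now on that $\delta\le\theta^{-3}$. Two lemmas prepare the proof, and their constants do not depend on $\theta$.

Express the state $\xi=(x,u)$ in the current eigenbasis $U_t$, and put
$$k_j=k|\lambda_j-\lambda_1|,\qquad a_j=a+\theta k_j,\qquad d_j=a_j^2+2k_j,\qquad\rho=kg/a.$$
The conditional mean of $\xi^+=(x^+,u^+)$ is $\xi+h\dot\xi$, where
$$\dot x_j=u_j,\qquad\dot u_j=-a_ju_j-k_jx_j.\tag{17}$$
Define
$$V=\sum_jV_j,\qquad V_j=\frac{(u_j+a_jx_j)^2+u_j^2+2k_jx_j^2}{d_j},\qquad D=\sum_j\frac{a_j}{d_j}(k_jx_j^2+u_j^2).$$
Finally, put $s=x_1+u_1/a$ and $V_\perp=V-s^2$. Since $V_1=s^2+(u_1/a)^2$, the form $V_\perp$ is non-negative.

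**Lemma 6** (*Lyapunov function*). *Along (17), $\dot V=-2D$ and $\dot s=0$. Moreover,*
$$\tfrac13(x_j^2+u_j^2/d_j)\le V_j\le3(x_j^2+u_j^2/d_j),\tag{18}$$
$$\sum_jk_jx_j^2+\|u\|^2\le3D/\theta,\tag{19}$$
$$\rho V_\perp/15\le D\le3V_\perp.\tag{20}$$

**Proof.** The two derivatives follow by substitution. Inequality (18) follows from $V_j=x_j^2+(2a_jx_ju_j+2u_j^2)/d_j$ and $a_j^2\le d_j$.

Since $k,\delta\le\theta^{-3}$ and $\theta\ge4$, one has $a_j\le1/\theta$. Thus $d_j/a_j=a_j+2k_j/a_j\le3/\theta$, which gives (19).

For $j\ge2$, use $d_j\le2a^2+3k_j$, $k_j\ge kg$ and $kg\le a^2$. These imply $a_jk_j/d_j\ge\rho/5$ and $a_j\ge\rho$. Both $a_jk_j/d_j$ and $a_j$ are at most one. By (18), the $j$th term of $D$ lies between $\rho V_j/15$ and $3V_j$. The first term of $D$ is $a(u_1/a)^2$, and $\rho\le a\le1$. This proves (20). □

In the next lemma, and in the one-step estimates which follow it, expectations and $L^p$ norms are conditional on the current state and frame.

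**Lemma 7** (*One step*). *Rescale $\xi$ so that $V(\xi)=1$, and put $b=\delta+D/\theta$. The next state, expressed in the frame $U_{t+1}$, is a positive multiple of*
$$\xi'=\xi+h\dot\xi+\Xi,$$
*where $\mathbb E\Xi=0$ and $V(\dot\xi)\lesssim b$. Every linear functional $\ell$ with $\ell^2\le V$ satisfies*
$$\|\ell(\Xi)\|_8\lesssim h\sqrt b.\tag{21}$$
*Furthermore, $\nu=\|s(\Xi)\|_2$ satisfies*
$$\|s(\Xi)\|_8\lesssim\nu,\qquad\nu^2\gtrsim h^2\delta.\tag{22}$$

**Proof.** Equations (17)–(19) give $V(\dot\xi)\lesssim b$. Let $w=x+\theta u$. From (14), $k\lambda_j\le\delta+k_j\le d_j$, $k\theta^2\le1$ and $\delta\le a^2$. Hence (18) and (19) give
$$k\,w^{\mathrm T}\Lambda w\lesssim b,\qquad\delta|\xi|_a^2\lesssim b.\tag{23}$$
By (18), the functional has the form $\ell(x,u)=\sum_j(\psi_jx_j+\psi_j'u_j/\sqrt{d_j})$ with $\|\psi\|^2+\|\psi'\|^2\le3$.

Write $\Xi$ as the sum of three successive martingale differences,
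$$\Xi_1=\xi^+-\mathbb E\xi^+,\qquad\Xi_2=(\sigma|\xi^+|_a\zeta,0),\qquad\Xi_3=(\alpha R^{\mathrm T}-I)(\xi^++\Xi_2).$$
Here $\zeta=U_t^{\mathrm T}\zeta_t$ is standard Gaussian, and $\alpha R^{\mathrm T}$, from Lemma 2(b), acts on both halves of the state. Below, all fixed moments of a Gaussian polynomial of bounded degree are comparable, by hypercontractivity [11].

Only the $u$ part of $\Xi_1$ is non-zero. Its covariance is
$$h^2k^2\big[(w^{\mathrm T}\Lambda w)\Lambda+\Lambda ww^{\mathrm T}\Lambda\big]\preceq2h^2(k\,w^{\mathrm T}\Lambda w)\,k\Lambda.$$
Since $k\lambda_j\le d_j$, this proves (21) for $\Xi_1$. Together with (23), it also gives $\delta\,\mathbb E|\xi^+|_a^2\lesssim b$. Lemma 2(b) and $d_j\ge a^2$ give
$$\|\ell(\Xi_2)\|_8+\|\ell(\Xi_3)\|_8\lesssim\sigma\big(\mathbb E|\xi^+|_a^2\big)^{1/2}.\tag{24}$$
As $\sigma=h\sqrt\delta$, this proves (21).

The right-hand side of (24) equals $\|s(\Xi_2)\|_2$, which is at most $\nu$. Also $\|s(\Xi_1)\|_8\lesssim\|s(\Xi_1)\|_2\le\nu$. This gives the first part of (22). Finally,
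$$\nu^2\ge\sigma^2|\xi+h\dot\xi|_a^2\ge\sigma^2V(\xi+h\dot\xi)/3\gtrsim h^2\delta.$$
The polynomial $\xi^+$ has non-zero mean, so it is non-zero almost surely, and (15) is well defined. □

**Proof of Theorem 5.** Let $\omega=V_\perp/V$ and $q=1-\omega$. These do not depend on the scale of the state. Normalise as in Lemma 7, so that $s^2=q$ and, by (20), $b\le\delta+\omega$. Write $\Delta$ for the change in a quantity from $\xi$ to $\xi'$.

*Step 1: one-step estimates.* The form $V$ is a sum of $2n$ squares of linear functionals, so (21) gives $\|V(\Xi)\|_4\lesssim hb$. Consequently,
$$\mathbb E\Delta V=-2hD+h^2V(\dot\xi)+\mathbb EV(\Xi)\le-2hD+K_0hb$$
for an absolute constant $K_0$. Fix $\theta=\max\{4,K_0\}$. Then
$$\mathbb E\Delta V\le-hD+K_0h\delta.\tag{25}$$
Lemma 7 also gives $\mathbb E\Delta(s^2)=\nu^2$, $\nu\lesssim h\sqrt b$, and
$$\|\Delta(s^2)\|_4\lesssim\sqrt q\,\nu+\nu^2,\qquad\|\Delta V_\perp\|_4\lesssim h\sqrt{b(\omega+\delta)},\qquad\|\Delta V\|_4\lesssim h\sqrt b.\tag{26}$$

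Because $1/V(\xi')\ge2-V(\xi')$, the next value of $\omega$ is at most $\omega+Z$, where
$$\begin{aligned}Z&=-\Delta(s^2)+q\,\Delta V+\Delta(s^2)\,\Delta V\\&=-\omega\,\Delta(s^2)+q\,\Delta V_\perp+\Delta(s^2)\,\Delta V.\end{aligned}$$
By (26), Young's inequality and A1, the product term has mean at most $\nu^2/2+qhb$. The first expression for $Z$ and (25) therefore give, with $K_1=K_0+2$,
$$\mathbb EZ\le-\tfrac12\nu^2-qh\big(b+\tfrac12D-K_1\delta\big).\tag{27}$$
The second expression and (26) give
$$\mathbb EZ^2\lesssim h^2(\omega+\delta)(qb+\nu^2).\tag{28}$$

*Step 2: long-run averages.* Let $\operatorname{av}(\cdot)$ denote the upper limit of the time average of unconditional expectations. Since $\omega$ is bounded, summing (27) over time gives
$$\operatorname{av}(qb+\nu^2)\lesssim\delta.\tag{29}$$
This does not yet exclude long periods with $q$ near zero, so a second test function is needed.

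Put $\omega_0=30K_1\delta/\rho$, which is at least $\delta$, and let $f(\omega)=(\omega-\omega_0)_+^2$. If $\omega\ge\omega_0$, then (20) and (27) give $\mathbb EZ\le-\nu^2/2-qhb$. The function $f$ is non-decreasing and satisfies
$$f(\omega+Z)\le f(\omega)+2(\omega-\omega_0)_+Z+Z^2.$$
In (28), use $\omega+\delta\le(\omega-\omega_0)_+ +2\omega_0$. By A1, the part proportional to $(\omega-\omega_0)_+$ is absorbed by the negative first-order term. Thus, for an absolute constant $K_2$,
$$\mathbb E\Delta f\le-\tfrac12(\omega-\omega_0)_+\nu^2+K_2h^2\omega_0(qb+\nu^2).$$
Sum over time, and use $\nu^2\gtrsim h^2\delta$ and (29). This gives
$$h^2\delta\,\operatorname{av}\big((\omega-\omega_0)_+\big)\lesssim h^2\omega_0\delta,$$
and hence $\operatorname{av}(\omega)\lesssim\delta/\rho$.

*Step 3: the tracking error.* If $\omega\le1/4$, then $|x_1|\ge\sqrt q-\sqrt\omega\ge1/3$ and $\sum_{j\ge2}x_j^2\le3\omega$. So $1-\langle\hat v_t,v_t\rangle^2\le27\omega$, and this is trivially true for $\omega>1/4$ as well. Finally, (14) gives
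$$\frac\delta\rho=\frac{\theta^3(\lambda_1+\delta)\sqrt{\delta+kg}}{g}\le\theta^3\,\Phi_\delta(\lambda_1,\lambda_1+g).$$
This proves (16). □

## 4. Examples and tracking rates

For $0\le\lambda<\lambda'\le1$, let $\mathscr C(\lambda,\lambda')$ be the set of spectra in $[0,1]$ whose two smallest eigenvalues are $\lambda_1=\lambda$ and $\lambda_2=\lambda'$. Let $\Lambda(\lambda,\lambda')$ be the member with one eigenvalue $\lambda$, with $\lfloor n/2\rfloor$ eigenvalues equal to one, and with the rest equal to $\lambda'$.

**Theorem 8** (*Minimax rate*). *Under A1,*
$$\inf_{\text{trackers}}\ \sup_{\Lambda\in\mathscr C(\lambda,\lambda')}\bar\varepsilon\ \asymp\ \min\Big\{1,\ \frac{\sqrt{\delta(\lambda+\delta)(\lambda'+\delta)}}{\lambda'-\lambda}\Big\}.\tag{30}$$
*The tracker (15) attains this rate. The lower bound already holds for the single spectrum $\Lambda(\lambda,\lambda')$.*

**Proof.** Theorem 5 gives the upper bound, since the tuning (14) is the same throughout $\mathscr C(\lambda,\lambda')$. The spectrum $\Lambda(\lambda,\lambda')$ satisfies A3, and at least $n/3$ terms of the sum in (13) equal $\Phi_\delta(\lambda,\lambda')$. □

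For $\lambda=1/\kappa$ and $\lambda'=2/\kappa$, with $\kappa\ge2$, there are three regimes.

| Drift | Order of the minimax error |
|---|---|
| $\delta\le\kappa^{-1}$ | $\sqrt\delta$ |
| $\kappa^{-1}\le\delta\le\kappa^{-2/3}$ | $\kappa\delta^{3/2}$ |
| $\kappa^{-2/3}\le\delta\le1$ | $1$ |

Linearisation predicts the first regime only. In the second, the noise floor exceeds the eigenvalue gap, yet accurate tracking remains possible while $\delta\ll\kappa^{-2/3}$. The first-order rules of Appendix A have worst-case error of order one throughout this regime.

For noise-free data, take $\lambda=0$, $\lambda'=1/\kappa$ and $\delta\le1/\kappa$. Then (30) is of order $\delta\sqrt\kappa$, while those first-order rules have worst-case error at least of order $\delta\kappa$. The square root familiar from accelerated methods is here a statistical limit, binding on every algorithm.

## 5. Connection with principal component tracking

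Apart from scaling, the averaged equation of (15) for a constant matrix $C$ is
$$\ddot x+a\dot x+\varsigma k(C-\lambda_1I)(x+\theta\dot x)=0.\tag{31}$$
Deleting the terms $\ddot x$ and $\theta\dot x$ leaves an equation whose directions follow the same paths as the single-column case of (1), applied to $\varsigma C$. Thus (31) is a second-order counterpart of the dual purpose flow.

The usual way to relate the two purposes is to replace $C$ by $C^{-1}$. This preserves the eigenvectors, the drift and every $\Phi_0(\lambda_1,\lambda_j)$. The next result shows that it does not preserve the difficulty of tracking.

**Corollary 9** (*Failure of inversion symmetry*). *Assume A1. Let $\kappa\ge2$ and $\Lambda=\Lambda(1/\kappa,2/\kappa)$. If the samples have covariance $C_t$, so that $v_t$ is the minor component, then*
$$\inf_{\text{trackers}}\bar\varepsilon\asymp\min\{1,\sqrt\delta\,(1+\kappa\delta)\}.$$
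*If the samples have covariance $C_t^{-1}$, so that the same $v_t$ is the principal component, then*
$$\inf_{\text{trackers}}\bar\varepsilon\asymp\sqrt\delta.$$
*Both rates are attained by (15), the second after dividing the samples by $\sqrt\kappa$.*

**Proof.** The first statement is contained in Theorem 8. The spectrum of $\kappa^{-1}\Lambda^{-1}$ consists of a simple eigenvalue $1$, at least $n/3$ eigenvalues equal to $1/2$, and eigenvalues $1/\kappa$. Theorem 4 gives a lower bound of order $\sqrt\delta$. Theorem 5, with $\varsigma=-1$ and $g=1/2$, gives the matching upper bound. □

## 6. Conclusion

For Gaussian data under Brownian rotation, the minimax error in tracking a minor component was determined up to absolute constants. In the worst case the drift creates a noise floor, which makes ill-conditioned minor components harder to track than principal components. An inverse-free, dual purpose rule of linear complexity attains the minimax rate.

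Several restrictions remain. The upper bound concerns one component, and its tuning uses the extreme eigenvalue, the gap and the drift intensity. The constants have not been optimised. Finally, Theorems 4 and 5 need not agree for an individual spectrum in which few eigenvalues lie near the tracked one.

## Appendix A. First-order rules

The following result explains why (15) carries a velocity. Consider the anti-Hebbian rules
$$x_{t+1}\propto x_t-\beta_t(y_t^{\mathrm T}x_t)y_t,\qquad0\le\beta_t\le2/\|y_t\|^2,\tag{32}$$
where $\beta_t$ may depend on the earlier samples and on $\|y_t\|$. The restriction on $\beta_t$ says that the update is non-expansive. The stochastic version of (1) with one column has this form when its effective gain is confined to that range.

**Proposition 10** (*First-order rules*). *Assume A1 and let $\Lambda=\Lambda(\lambda,\lambda')$. Every rule (32), with $\hat v_t=x_t/\|x_t\|$, has $\bar\varepsilon\gtrsim\min\{1,\delta/\lambda'\}$.*

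**Proof.** Work in the frame $U_t$ with $\|x\|=1$. Let $\mathcal S$ index the $\lceil n/2\rceil-1$ eigenvalues that were set equal to $\lambda'$, and put $\gamma_t=\sum_{j\in\mathcal S}x_j^2$. The update does not increase the norm, so after normalisation this mass is at least
$$\gamma_t-2\beta_t\langle z_t,x\rangle\sum_{j\in\mathcal S}x_jz_{tj}.$$
Changing the sign of one coordinate of $z_t$ does not affect $\beta_t$, so the cross terms have conditional mean zero. For $j\in\mathcal S$, bound $\|z_t\|^2$ below by the contribution of the $\lfloor n/2\rfloor$ unit eigenvalues. This shows that the conditional mean of $\beta_tz_{tj}^2$ is at most $2\lambda'/(\lfloor n/2\rfloor-2)$. Lemma 2(a) then gives
$$\mathbb E\gamma_{t+1}\ge\Big(1-\frac{10\lambda'+\delta}{n}\Big)\mathbb E\gamma_t+\frac{\delta}{6n}.$$
Hence $\liminf_t\mathbb E\gamma_t\gtrsim\delta/(\lambda'+\delta)$. The claim follows because $\varepsilon_t\ge\mathbb E\gamma_t$. □
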